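# Linear Causal Bandits under Arbitrary Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal bandits (CBs) use the structure of a causal system to search an exponentially large set of interventions. For linear structural equation models (SEMs) with soft interventions, the known algorithms regress each node on its parents, which presumes that there are no latent confounders. This paper removes that assumption. The noise terms may be dependent in an arbitrary, unknown, and time-varying way, no edge weight needs to be identifiable, and an adversary may choose which interventions are available in each round. It is shown that node-wise regression has linear regret already on two nodes. An algorithm is then designed that creates its own instruments, by forecasting the state of the system through a convex program.

Consider $N$ nodes with $K$ mechanisms each, maximum in-degree $d$, total effects on the reward of norm at most $\Gamma$, and a budget $C$ on the cumulative bias of the noise. The regret over $T$ rounds is $\tilde O(\Gamma d(\sqrt{NKT}+NKC))$. When the graph is also unknown and $C=0$, it is $\tilde O(\Gamma N\sqrt{dKT})$. Both rates are matched, up to logarithmic factors, by lower bounds on unconfounded instances. Hence, in this model, latent confounding does not change the order of the minimax regret.

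## 1 Motivation and Overview

A causal bandit is a sequential experiment on a network of variables [1]. In each round the learner intervenes on some of the variables, observes the network, and collects a reward. A network with $N$ nodes admits at least $2^N$ interventions, all assembled from the same few local mechanisms. A learner that estimates these mechanisms can therefore have a regret that does not scale with the number of interventions. This has been achieved for linear SEMs with soft interventions, on known graphs [2, 3] and on unknown graphs [4].

**Motivation.** These results require the noise at a node to be centered *given the values of its parents*. A hidden common cause violates this requirement, and so do measurement errors and feedback loops. Regression on the parents then converges to the wrong weights.

The classical remedy is an instrumental variable. In a CB the natural instrument is the mean of the parents under the chosen intervention. That mean is unknown, depends nonlinearly on all upstream mechanisms, and can be arbitrarily weak. If it is estimated, the upstream errors enter the confidence radius of the child and compound along causal paths. To our knowledge, it has remained open whether linear CBs with soft interventions can be learned under confounding at the unconfounded rate.

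**Objectives.** We have three objectives. (1) We design an algorithm that needs no knowledge of the confounding and no condition on identifiability or instrument strength. (2) We determine the minimax regret up to logarithmic factors, for known and for unknown graphs. (3) We identify which parts of the unconfounded theory fail.

**Contribution & key observations.** The instrument does not have to approximate the mean of the parents. Given *any* forecast of the state, subtracting the outer product of the forecast error from the usual Gram update cancels the noise covariance. The resulting matrix yields valid confidence ellipsoids however poor the forecast is. The forecast is needed only to make the matrix grow, and one convex program per round guarantees this growth at all nodes simultaneously, on every data sequence. Each mechanism thus gets a confidence radius of $\tilde O(\sqrt d)$, regardless of what lies upstream.

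**Related literature.** The CB algorithms for soft interventions in [2–5] assume that there are no latent confounders. The work on confounded CBs concerns hard interventions. It prunes the intervention set and treats the survivors, which can be exponentially many, as separate arms [6–8]. Alternatively, it restricts attention to atomic interventions [9], or restricts the positions of the hidden variables in a binary model [10]. Bandits with instruments have been studied for a single structural equation whose instruments are given [11, 12]. For a fixed action set, our mean equations have a low-rank structure like that of [13, 14]. The algorithms there replay one policy many times, which is impossible when the action set changes.

We use the following earlier techniques.

- Optimism over node-wise ellipsoids is from [2].
- Choosing forecasts against which a group of bettors cannot profit is defensive forecasting [15]. A related construction serves partially specified decision problems in [16].
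- Cancelling a variance term with an auxiliary predictor appears in [17, 18].
- Shifting a matrix until the trace of its inverse is small is the barrier device of [19].
- Weighting samples by their inverse exploration bonus, so that a budget $C$ stays out of the confidence radius, was used for linear bandits in [20] and for CBs in [3].

**Notations.** We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_V^2=x^\top Vx$. The restriction of $x$ to the coordinates in $S$ is $x_S$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors in $N$, $K$, and $T$.

## 2 Causal Bandit Model

**Causal graphical model.** Consider a directed graph on $[N]$ without self-loops, in which node $i$ has parent set $\mathrm{pa}(i)$ with $|\mathrm{pa}(i)|\le d$. Cycles are allowed. The graph is known unless stated otherwise. Each node has $K\ge2$ mechanisms. Mechanism $(i,k)$ consists of an intercept $\nu_{i,k}$ and a weight vector $b_{i,k}$ on $\mathrm{pa}(i)$, with $|\nu_{i,k}|\le\sqrt2$ and $\|b_{i,k}\|\le1$. We collect these parameters in $\theta$. The true value $\theta^*$ is unknown and belongs to a known compact set $\Theta$ of such parameters.

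**Intervention model.** An intervention $a\in[K]^N$ selects one mechanism per node. For $K=2$, these are the observational and interventional mechanisms of [2]. Let $\nu_a$ have entries $\nu_{i,a_i}$, and let column $i$ of $B_a$ be $b_{i,a_i}$ padded with zeros. In round $t$, the environment reveals a nonempty set $\mathcal A_t\subseteq[K]^N$, which may depend on the past. The learner selects $a(t)\in\mathcal A_t$ and observes $X(t)$, which under $\theta^*$ satisfies

$$X(t)=\nu_{a(t)}+B_{a(t)}^\top X(t)+\epsilon(t).\tag{1}$$

The observations are bounded. We scale them so that they lie in the compact convex set

$$\mathcal X\triangleq\{x\in\mathbb R^N:\ \|(x_{\mathrm{pa}(i)},x_i)\|\le1\ \text{ for all } i\}.$$

**Causal bandit model.** The reward is $\langle c,X(t)\rangle$ for a known $c\neq0$. A single reward node corresponds to a coordinate vector $c$. We assume that $I-B_a$ is invertible for all $\theta\in\Theta$ and all $a$, which is automatic for acyclic graphs. The vector of total effects on the reward, the value of an intervention, and the effect bound are

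$$g_a(\theta)\triangleq(I-B_a)^{-1}c,\qquad f_a(\theta)\triangleq\langle g_a(\theta),\nu_a\rangle,\qquad \Gamma\ \ge\ \max_{\theta\in\Theta,\,a}\|g_a(\theta)\|.$$

The bound $\Gamma$ is known. The cumulative regret is

$$R(T)\triangleq\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}f_a(\theta^*)-\langle c,X(t)\rangle\Big).$$

## 3 Latent Confounding

Let $\mathbb E_t$ denote expectation given everything up to and including the choice of $a(t)$. Our only assumption on the noise is that, for a known $C\ge0$, almost surely

$$\sum_{t\le T:\ a_i(t)=k}\big|\mathbb E_t[\epsilon_i(t)]\big|\le C\qquad\text{for every mechanism }(i,k).\tag{2}$$

**Centered confounding ($C=0$).** Each noise term is centered, so $f_a(\theta^*)$ is the expected reward of $a$. The joint law of $\epsilon(t)$ is otherwise arbitrary. It may change with the round, the history, and the intervention. Hidden variables may therefore act on any subsets of the nodes. Centered measurement error $\omega$ is also covered, since it only adds $(I-B_a^\top)\omega$ to the noise.

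**Biased confounding ($C>0$).** The hidden variables may also shift the noise means, up to the budget $C$.

In both cases, we make no assumption on $\mathbb E_t[\epsilon_i(t)\mid X_{\mathrm{pa}(i)}(t)]$.

## 4 Forecast-UCB Algorithm

**Algorithm overview.** For each mechanism, the algorithm maintains a symmetric matrix $A_{i,k}$ and a positive number $Z_{i,k}$, called its capital. One further capital $Z_0$ is attached to the reward. After selecting an intervention, and before seeing the outcome, the algorithm issues a forecast $\hat x(t)\in\mathcal X$. For $\delta\in(0,1)$, the parameters are

$$J\triangleq NK+1,\qquad \Lambda\triangleq\log\frac J\delta+(d+2)\log(8T),$$

$$\beta\triangleq33\sqrt\Lambda,\qquad \tau\triangleq\frac{\beta}{4C},\qquad \eta\triangleq\frac1{6\Gamma\sqrt{NT}},$$

with $\tau=\infty$ when $C=0$.

> **Algorithm 1: Forecast-UCB**
>
> Set all matrices $A_{i,k}(1)$ to $0$ and all $J$ capitals to $1$. For $t=1,\dots,T$:
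>
> 1. Form the matrices (4) and the confidence set (5).
> 2. Receive $\mathcal A_t$ and select $a(t)$ by (11).
> 3. Compute the forecast $\hat x(t)$ by (7) and the weights by (6).
> 4. Observe $X(t)$. Update the matrices by (3) and the capitals by (8).

**Countering confounding.** Define

$$\phi_i(x)\triangleq(1,\,x_{\mathrm{pa}(i)},\,x_i),\qquad v_{i,k}(\theta)\triangleq(-\nu_{i,k},\,-b_{i,k},\,1).$$

Then $\|v_{i,k}(\theta)\|\le2$, and (1) states that $\langle v_{i,a_i(t)}(\theta^*),\phi_i(X(t))\rangle=\epsilon_i(t)$. The observed features, the forecast features, and the forecast error are

$$\xi_i(t)\triangleq\phi_i(X(t)),\qquad z_i(t)\triangleq\phi_i(\hat x(t)),\qquad e_i(t)\triangleq\xi_i(t)-z_i(t).$$

Writing $\bar\xi=\mathbb E_t[\xi]$, we have

$$\mathbb E_t[\xi\xi^\top-ee^\top]=\bar\xi\bar\xi^\top-(\bar\xi-z)(\bar\xi-z)^\top .$$

The covariance of $\xi$, which carries the confounding, has cancelled. When $C=0$, the true vector $v$ is orthogonal to $\bar\xi$. Hence this increment has non-positive drift along $v$, for every forecast.

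**Estimation.** Let $\mathcal T_{i,k}(t)\triangleq\{s<t:a_i(s)=k\}$, and define

$$A_{i,k}(t)\triangleq\sum_{s\in\mathcal T_{i,k}(t)}w_i(s)\big(\xi_i(s)\xi_i(s)^\top-e_i(s)e_i(s)^\top\big).\tag{3}$$

This matrix can be indefinite. Let $u_{i,k}(t)$ be the smallest $u\ge0$ for which $uI+A_{i,k}(t)\succ0$ and $\operatorname{tr}\big[(uI+A_{i,k}(t))^{-1}\big]\le1/64$. Set

$$V_{i,k}(t)\triangleq u_{i,k}(t)I+A_{i,k}(t),\qquad\text{so that }V_{i,k}(t)\succeq64I.\tag{4}$$

For the mechanism used in round $t$, we abbreviate $V_i(t)=V_{i,a_i(t)}(t)$ and $Z_i(t)=Z_{i,a_i(t)}(t)$.

**Confidence ellipsoids.** The confidence set is

$$\mathcal C(t)\triangleq\big\{\theta\in\Theta:\ \|v_{i,k}(\theta)\|_{V_{i,k}(t)}\le\beta\ \text{ for all }(i,k)\big\}.\tag{5}$$

**Weight designs.** The exploration bonus and the weight are evaluated at the forecast:

$$s_i(t)\triangleq\|z_i(t)\|_{V_i(t)^{-1}},\qquad w_i(t)\triangleq\min\{1,\ \tau/s_i(t)\}.\tag{6}$$

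They are fixed before $X(t)$ is drawn. This is essential, since a weight computed from the observed parents could be correlated with the noise.

**Forecast design.** Let $H_\tau(s)=s^2$ for $s\le\tau$ and $H_\tau(s)=2\tau s-\tau^2$ for $s>\tau$. The forecast $\hat x(t)$ is a minimizer over $\mathcal X$ of the convex differentiable function

$$F_t(x)\triangleq\sum_{i=1}^N Z_i(t)\,H_\tau\big(\|\phi_i(x)\|_{V_i(t)^{-1}}\big)+\eta Z_0(t)\langle c,x\rangle.\tag{7}$$

Define

$$p_i(t)\triangleq w_i(t)\,z_i(t)^\top V_i(t)^{-1}e_i(t),\qquad q_i(t)\triangleq w_i(t)\,s_i(t)^2.$$

The capitals of unused mechanisms do not change. The others are updated by

$$Z_{i,a_i(t)}(t+1)=Z_i(t)\big(1-2p_i(t)\big),\qquad Z_0(t+1)=Z_0(t)\big(1+\eta\langle c,\hat x(t)-X(t)\rangle\big).\tag{8}$$

Since $\|z_i\|^2\le2$, $\|e_i\|\le2$, and $w_i\le1$, the Cauchy–Schwarz inequality and (4) give

$$q_i(t)\le\tfrac1{32},\qquad p_i(t)^2\le\tfrac1{16}q_i(t),\qquad 1-2p_i(t)\ge0.91.\tag{9}$$

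**Intervention selection.** The value of an intervention can be expressed through the residuals at any point, whether or not that point is a mean.

**Lemma 1 (Residual decomposition).** *For all $\theta\in\Theta$, $a\in[K]^N$, and $x\in\mathbb R^N$,*

$$\langle c,x\rangle-f_a(\theta)=\sum_{i=1}^N[g_a(\theta)]_i\,\langle v_{i,a_i}(\theta),\phi_i(x)\rangle.\tag{10}$$

*For $x,x'\in\mathcal X$, both $|\langle c,x\rangle-f_a(\theta)|$ and $|\langle c,x-x'\rangle|$ are at most $3\Gamma\sqrt N$.*

*Proof.* The right side of (10) equals $\langle g_a,(I-B_a^\top)x-\nu_a\rangle$, and $(I-B_a)g_a=c$. On $\mathcal X$ we have $|x_i-\langle b_{i,k},x_{\mathrm{pa}(i)}\rangle|\le\sqrt2$. So each residual, and each difference between its values at two points, is at most $2\sqrt2$ in absolute value. The Cauchy–Schwarz inequality gives both bounds. ∎

The algorithm selects optimistically:

$$(a(t),\tilde\theta(t))\in\operatorname*{arg\,max}_{a\in\mathcal A_t,\ \theta\in\mathcal C(t)}f_a(\theta).\tag{11}$$

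If $\mathcal C(t)$ is empty, it selects any available intervention.

Apart from (11), a round needs only matrix operations in dimension $d+2$, scalar searches, and the convex program (7). As in [2], the planning problem (11) is non-convex in general. Suppose, however, that the graph is acyclic, $\mathcal A_t$ is a product set, $\Theta$ is a product of convex sets over the mechanisms, and $c$ and all edge weights are non-negative. Then (11) is solved by maximizing the node means in topological order, with one convex program per mechanism.

## 5 Regret Analysis

Section 5.1 gives the upper bounds and Section 5.2 the lower bounds. Section 5.3 compares them with the unconfounded setting.

### 5.1 Regret Upper Bound

The first two lemmas hold for every sequence of observations in $\mathcal X$. They do not use (1) or (2).

**Lemma 2 (Bounded capital).** *Every capital stays in $(0,J]$, and*

$$\sum_{t=1}^T\langle c,\hat x(t)-X(t)\rangle\le6\Gamma\Lambda\sqrt{NT}.$$

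*Proof.* Let $y_t=\eta\langle c,\hat x(t)-X(t)\rangle$. Lemma 1 gives $|y_t|\le1/(2\sqrt T)$. Together with (9), this shows that the capitals stay positive.

We have $H_\tau'(s)=2s\min\{1,\tau/s\}$, and each $\phi_i$ is affine. Since $\hat x(t)$ minimizes $F_t$ on a convex set that contains $X(t)$,

$$0\le\langle\nabla F_t(\hat x(t)),X(t)-\hat x(t)\rangle=\sum_{i=1}^N2Z_i(t)p_i(t)-Z_0(t)y_t.$$

By (8), the right side is the decrease of the total capital in round $t$. The total starts at $J$, so no capital ever exceeds $J$.

Finally, $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Hence $\sum_ty_t\le\log Z_0(T+1)+\frac14\le\Lambda$. Dividing by $\eta$ completes the proof. ∎

The next lemma turns the bound on a capital into control of the corresponding matrix. It replaces the elliptical potential lemma, which does not apply because $V_{i,k}(t)$ is not monotone in $t$. The proof is in Appendix A.

**Lemma 3 (Shift and cumulative bonus).** *For every mechanism $(i,k)$ and every $t\le T+1$,*

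$$u_{i,k}(t)\le128\Lambda\qquad\text{and}\qquad\sum_{s\in\mathcal T_{i,k}(t)}q_i(s)\le2\Lambda.$$

**Lemma 4 (Concentration).** *With probability at least $1-\delta$, for all $(i,k)$ and $t\le T$, the vector $v=v_{i,k}(\theta^*)$ satisfies*

$$\|v\|_{V_{i,k}(t)}^2+\frac12\sum_{s\in\mathcal T_{i,k}(t)}w_i(s)\langle v,z_i(s)\rangle^2\le\beta^2.\tag{12}$$

*In particular, $\theta^*\in\mathcal C(t)$ for all $t$.*

*Proof.* Fix $(i,k)$ and drop these indices. All sums run over $s\in\mathcal T(t)$. Let $r_s=\langle v,z(s)\rangle$. Write $\epsilon_s=\bar\epsilon_s+\tilde\epsilon_s$, where $\bar\epsilon_s=\mathbb E_s[\epsilon_s]$. Since $\langle v,\xi(s)\rangle=\epsilon_s$ and $\langle v,e(s)\rangle=\epsilon_s-r_s$,

$$\|v\|_{V(t)}^2+\sum w_sr_s^2=\underbrace{u(t)\|v\|^2}_{I_1:\text{ shift}}+\underbrace{2\sum w_sr_s\tilde\epsilon_s}_{I_2:\text{ centered noise}}+\underbrace{2\sum w_sr_s\bar\epsilon_s}_{I_3:\text{ bias}}.\tag{13}$$

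Lemma 3 gives $I_1\le512\Lambda$.

The variable $\epsilon_s$ lies in a fixed interval of length $2\sqrt2$. Hoeffding's lemma therefore gives $\mathbb E_s[e^{\alpha\tilde\epsilon_s}]\le e^{\alpha^2}$ for all $\alpha$. The quantities $w_s\le1$ and $r_s$, and the event $\{a_i(s)=k\}$, are determined before $X(s)$ is drawn. Hence

$$\exp\Big(\tfrac14\sum w_sr_s\tilde\epsilon_s-\tfrac1{16}\sum w_sr_s^2\Big)$$

is a supermartingale in $t$ that starts at $1$. By Ville's inequality and a union bound over the mechanisms, with probability at least $1-\delta$ all these processes stay below $J/\delta$. On that event,

$$I_2\le\tfrac12\sum w_sr_s^2+8\Lambda\qquad\text{for all }t.$$

We now prove (12) by induction on $t$. If $C=0$, then $I_3=0$. Otherwise, for $s<t$ the induction hypothesis and (6) give

$$w_s|r_s|\le w_s\|z(s)\|_{V(s)^{-1}}\|v\|_{V(s)}\le\tau\beta .$$

By (2), $I_3\le2\tau\beta C=\beta^2/2$. Substituting in (13), the left side of (12) is at most $520\Lambda+\beta^2/2\le\beta^2$. ∎

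The radius $\beta$ involves neither $C$ nor any estimation error at another node. As a result, nothing compounds along causal paths except the total effects themselves.

**Theorem 5 (Regret upper bound).** *Under (2), with probability at least $1-\delta$, Forecast-UCB satisfies*

$$R(T)\le\Gamma\Lambda\big(53\sqrt{NKT}+8NKC\big).$$

*With $\delta=1/(2T)$, it follows that $\mathbb E[R(T)]\le\tilde O\big(\Gamma d(\sqrt{NKT}+NKC)\big)$.*

*Proof.* On the event of Lemma 4, optimism gives

$$R(T)\le\sum_{t=1}^T\Big(f_{a(t)}(\tilde\theta(t))-\langle c,\hat x(t)\rangle\Big)+\sum_{t=1}^T\langle c,\hat x(t)-X(t)\rangle.\tag{14}$$

Apply (10) with $\theta=\tilde\theta(t)$ and $x=\hat x(t)$, and write $\tilde g=g_{a(t)}(\tilde\theta(t))$. Since $\tilde\theta(t)\in\mathcal C(t)$, the residual at node $i$ is at most $\beta s_i(t)$ in absolute value. Also, $q_i=\min\{s_i^2,\tau s_i\}$ implies $s_i\le\sqrt{q_i}+q_i/\tau$. Therefore

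$$f_{a(t)}(\tilde\theta(t))-\langle c,\hat x(t)\rangle\le\beta\sum_i|\tilde g_i|\,s_i(t)\le\beta\Gamma\Big(\sum_iq_i(t)\Big)^{1/2}+4C\Gamma\sum_iq_i(t).$$

Lemma 3 gives $\sum_t\sum_iq_i(t)\le2NK\Lambda$. By the Cauchy–Schwarz inequality, the first sum in (14) is at most

$$\beta\Gamma\sqrt{2NK\Lambda T}+8\Gamma\Lambda NKC\le\Gamma\Lambda\big(47\sqrt{NKT}+8NKC\big).$$

Lemma 2 bounds the second sum by $6\Gamma\Lambda\sqrt{NT}$, which proves the first claim. By Lemma 1, the failure event adds at most $3\Gamma\sqrt N\,T\delta$ to the expectation. ∎

The same forecasts handle an **unknown graph**. In this setting each $b_{i,k}$ has an unknown support of size at most $d<N$, which may depend on $k$. The set $\Theta$ contains models with different supports. The observations lie in

$$\mathcal X'\triangleq\{x:\ \|x_S\|\le1\text{ whenever }|S|\le d+1\}.$$

**Theorem 6 (Unknown graph).** *If the graph is unknown and $C=0$, a variant of Forecast-UCB satisfies $\mathbb E[R(T)]\le\tilde O(\Gamma N\sqrt{dKT})$.*

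The variant keeps one matrix for each candidate parent set and never attempts to recover the graph. The proof is in Appendix B.

### 5.2 Regret Lower Bound

We use one elementary fact. Let $P_\mu$ be the law on $\{-\sigma,\sigma\}$ with mean $\mu$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(P_\mu\|P_{\mu'})\le2(\mu-\mu')^2/\sigma^2\qquad\text{for }\mu,\mu'\in[0,\sigma/2].\tag{15}$$

**Theorem 7 (Regret lower bound).** *Let $d\ge2$, $N\ge4d$, $K\ge2$, and $\Gamma>0$. In each case below, there is a class of instances with effect bound $\Gamma$ on which every algorithm has worst-case expected regret as stated.*

1. *Known graph, $C=0$, and $T\ge d^2NK$: $\ \Omega\big(\Gamma d\sqrt{NKT}/\log N\big)$.*
2. *Unknown graph, $C=0$, and $T\ge dN^2K$: $\ \Omega\big(\Gamma N\sqrt{dKT}/\log N\big)$.*
3. *Known graph, budget $C$, and $T\ge d^2NK$: $\ \Omega\big(\Gamma\min\{dNKC,\,T\}/\log N\big)$.*

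*The graphs are acyclic and the sets $\mathcal A_t$ are fixed in advance. In each round only one predetermined node can have nonzero noise, so there is no confounding.*

*Proof.* We embed many copies of the multi-task bandit of [22, Chapter 24] in one graph.

*Construction.* Let $h$ and $n\ge2$ be positive integers with $hn\le N/2$. Let $P$ be the largest power of two with $P\le N/4$. Set

$$\ell=1+\log_2P,\qquad\sigma=(2\ell)^{-1/2},\qquad\rho=(2h)^{-1/2},\qquad\gamma=\Gamma/\sqrt{\ell+1}.$$

There are three types of nodes, and any remaining nodes are identically zero.

- There are $h$ groups of $n$ *sources*. A source equals $0$ under mechanism 1. Under the other mechanisms it equals $\rho$, and we call it *on*.
- There are $P$ *probes*. Under mechanism 1 a probe equals $0$. Every other mechanism has one unknown *good* source in each group. It has weight $\Delta/\rho$ on these sources and weight $0$ on the others.
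- A complete binary tree of $P-1$ *selectors* has the probes as leaves. A selector copies its left or its right input, according to its mechanism.

The reward is $\gamma$ times the root of the tree. We will choose $\Delta$ with $h\Delta\le\sigma$, so a probe's weight vector has norm $\sqrt2h\Delta\le1$. Under any intervention, the total effects equal $\gamma$ on one path of $\ell$ nodes, have norm at most $\gamma$ on the sources, and vanish elsewhere. Thus $\|g_a\|\le\Gamma$. Note also that $\gamma\sigma\ge\Gamma/(2\ell)$.

There are $Q=P(K-1)\in[NK/16,\,NK/4]$ unknown mechanisms, and each receives one block of rounds. In its block, that mechanism is used, all other probes use mechanism 1, and the selectors route the active probe to the root. The learner turns on one source in each group. Leftover rounds offer only the intervention $(1,\dots,1)$.

The active probe will take values in $[-\sigma,\sigma]$, so $\|X(t)\|^2\le h\rho^2+\ell\sigma^2=1$. The good sources are drawn independently and uniformly.

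*Cases 1 and 2.* Use blocks of length $T'=\lfloor T/Q\rfloor$, and set $\Delta=\frac\sigma4\sqrt{n/T'}$. Suppose that $T'\ge h^2n$, so that $h\Delta\le\sigma/4$. The active probe has law $P_\mu$, where $\mu$ is $\Delta$ times the number of good sources that are on.

Fix a block, a group, and the good sources of all other block–group pairs. Let $\mathbb P_j$ be the law of the interaction when source $j$ is good. Let $\mathbb P_0$ be the law when the group has no good source. Let $n_j$ count the rounds of the block in which $j$ is on. The chain rule and (15) give $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le2\,\mathbb E_0[n_j]\Delta^2/\sigma^2$. By the inequalities of Pinsker and Jensen,

$$\frac1n\sum_{j=1}^n\mathbb E_j[n_j]\le\frac{T'}n+T'\,\frac\Delta\sigma\sqrt{\frac{T'}n}\le\frac34T'.$$

So each group contributes expected regret at least $\gamma\Delta T'/4$ in each block. The total is at least

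$$\tfrac1{16}\,Qh\gamma\sigma\sqrt{nT'}=\Omega\big(\Gamma h\sqrt{nNKT}/\log N\big).$$

For case 1, take $h=\lfloor d/2\rfloor$ and $n=2$, and make all sources parents of every probe. For case 2, take $h=d$ and $n=\lfloor N/(2d)\rfloor$. In both cases, the condition on $T$ ensures $T'\ge h^2n$.

*Case 3.* Take $h=1$, $n=d$, $n_0=\lfloor T/(Qd)\rfloor\ge1$, and $\Delta=\min\{\sigma,C/n_0\}$. Use blocks of length $n_0\lfloor d/2\rfloor$. The active probe is noiseless, except that it outputs $0$ on the first $n_0$ uses of its good source. This satisfies (2).

Condition on the learner's randomness and on the earlier blocks, and run the block with the probe forced to $0$. Fewer than $d/2$ sources are used more than $n_0$ times. If the good source is any other one, the real block coincides with this run and yields no reward. The expected regret is therefore at least

$$\tfrac12Q\gamma\Delta n_0\lfloor d/2\rfloor=\Omega\big(\gamma\min\{\sigma T,\ QdC\}\big).\qquad∎$$

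Theorems 5–7 determine the minimax regret.

**Corollary 8.** *Let $d\ge2$ and $N\ge4d$. The following rates hold whether or not latent confounding is allowed.*

- *For a known graph and $T\ge dNK\max\{d,C\}$, the minimax expected regret is $\tilde\Theta\big(\Gamma d(\sqrt{NKT}+NKC)\big)$.*
- *For an unknown graph, $C=0$, and $T\ge dN^2K$, it is $\tilde\Theta\big(\Gamma N\sqrt{dKT}\big)$.*

**Remark 9.** Theorem 7 uses action sets that change over time. For a fixed action set, take $h=1$ and $n=d$, offer the actions of all blocks in every round, and give a good source to only one mechanism. The computation of case 1, with $dQ$ alternatives and one block of length $T$, gives $\Omega(\Gamma\sqrt{dNKT}/\log N)$. So for fixed action sets, our upper and lower bounds differ by a factor $\tilde O(\sqrt d)$.

### 5.3 Comparison with the Unconfounded Setting

**Confidence ellipsoids.** Regression on the parents fails on two nodes. Let $U$ be uniform on $\{\pm\frac12\}$, and let

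$$X_1=\nu+U,\qquad X_2=\tfrac14X_1-U .$$

The learner chooses $\nu\in\{0,\frac14\}$, the reward is $X_2$, and only the slope $\frac14$ is unknown. In all four cases for $(\nu,U)$, we have $|X_1|\ge\frac14$ and $X_2/X_1\le-\frac5{12}$.

After $t$ rounds, let $S=\sum X_1^2\ge t/16$. The ridge confidence interval of radius $\beta'\ge1$ has upper endpoint at most

$$-\frac5{12}\cdot\frac S{S+1}+\frac{\beta'}{\sqrt{S+1}},$$

which is negative once $t\ge400\beta'^2$. From then on, the optimistic rule always selects $\nu=0$ and loses $1/16$ per round in expectation. Its regret is linear whenever $\beta'=o(\sqrt T)$. Reweighting the samples cannot correct the estimate, since every sample has the wrong sign.

**Regret bounds.** In [2, 3], the graph is acyclic with longest path $L$, $K=2$, the reward is $X_N$, and $\|X\|\le m$. The columns of $B_a$ have Euclidean norm at most $1$ and $\ell_1$ norm at most $\sqrt d$. Hence $\|B_a^jc\|\le\|B_a^{j-1}c\|_1\le d^{(j-1)/2}$, and we can take $\Gamma=O(d^{(L-1)/2})$ for $d\ge2$. After rescaling by $m$, the weight deviations of [3] satisfy (2). Theorem 5 then gives

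$$\tilde O\big(m\,d^{(L+1)/2}(\sqrt{NT}+NC)\big)$$

under arbitrary confounding. Without confounding, [3] obtains $\tilde O(d^{L-1/2}(\sqrt{NT}+NC))$, where the notation also hides $m$ and the extreme eigenvalues of the parents' second moments. A bound whose leading term is free of $N$ is known for unconfounded models [4]. It is not comparable with ours in general.

**Dependence on the total effects.** The bound $\Gamma$ can be exponential in the depth of the graph even when the reward is bounded. Under confounding, it cannot be replaced by the range of the reward times a polynomial in $N$. The proof is in Appendix C.

**Proposition 10.** *Let $n\ge1$ and $T\ge2^n$. There is a class of confounded instances with a known acyclic graph, $N=3n+2$, $d=K=2$, $C=0$, a fixed action set, and reward $X_N\in[-1,1]$, on which every algorithm has worst-case expected regret at least $2^{n/2}\sqrt T/72$.*

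## 6 Concluding Remarks

We have studied linear causal bandits with soft interventions whose noise terms are arbitrarily dependent. There are three main findings. (i) Node-wise regression can have linear regret, while forecasts computed by a convex program serve as instruments without any condition on identifiability or strength. (ii) With changing action sets and a given bound on the total effects, the minimax regret has the same order with and without confounding, for both known and unknown graphs. (iii) Bounded rewards alone do not guarantee a regret polynomial in $N$.

Three questions remain open. The first is the factor $\sqrt d$ for fixed action sets. The second is efficient planning with signed weights, together with avoiding the $N^{O(d)}$ matrices used for unknown graphs. The third is the extension to nonlinear mechanisms, where the mean of a node is no longer determined by the means of its parents.

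## Appendix A: Proof of Lemma 3

Fix a mechanism, drop its indices, and let $D\le d+2$ be the size of its matrix. For symmetric $A$, define

$$\Phi(A)\triangleq\min\Big\{\frac u{64}-\log\det(uI+A):\ u\ge0,\ uI+A\succ0\Big\}.$$

The objective is strictly convex in $u$, with derivative $\frac1{64}-\operatorname{tr}[(uI+A)^{-1}]$. Its minimizer is therefore the shift used in (4). In particular, $\Phi(0)=D-D\log(64D)$.

**One update.** Consider a round in which the mechanism is used. Let $V=uI+A$ be its current matrix, and put $y=\xi-z/2=e+z/2$. The increment of $A$ is

$$G=w(\xi\xi^\top-ee^\top)=w(zy^\top+yz^\top).$$

Since $G\succeq-4I$ and $V\succeq64I$, we have $V+G\succ0$. So the old shift is feasible for $A+G$, and

$$\Phi(A+G)-\Phi(A)\le-\log\frac{\det(V+G)}{\det V}.\tag{16}$$

The first coordinate of $y$ is $1/2$, and the rest of $y$ has norm at most $3/2$. Thus $\|y\|_{V^{-1}}^2\le2.5/64<0.04$. Also, $w\,z^\top V^{-1}y=p+q/2$. The determinant formula for a rank-two update gives

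$$\frac{\det(V+G)}{\det V}=\Big(1+p+\frac q2\Big)^2-wq\|y\|_{V^{-1}}^2\ \ge\ 1+2p+0.96q.$$

By (9),

$$(1-2p)(1+2p+0.96q)\ \ge\ 1-\frac q4+0.91\cdot0.96\,q\ \ge\ 1+0.6q\ \ge\ e^{q/2},$$

where the last step uses $q\le1/32$. Combining this with (16),

$$\Phi(A+G)-\Phi(A)+\frac q2\le\log(1-2p).$$

**Summation.** Sum over $s\in\mathcal T(t)$. By (8) and Lemma 2,

$$\Phi(A(t))-\Phi(0)+\frac12\sum_{s\in\mathcal T(t)}q(s)\le\log Z(t)\le\log J.\tag{17}$$

Write $u=u(t)$. Since $\operatorname{tr}A(t)\le2T$, the AM–GM inequality gives

$$\log\det\frac{V(t)}{64D}\le D\log\Big(\frac u{64D}+T\Big)\le D\log(1+T)+\frac u{128}+\frac D4 .$$

The second step uses $x+T\le(1+x)(1+T)$ and $\log(1+x)\le\frac x2+\frac14$ for $x\ge0$. Consequently,

$$\Phi(A(t))-\Phi(0)=\frac u{64}-D-\log\det\frac{V(t)}{64D}\ \ge\ \frac u{128}-D\log(8T).$$

Substituting in (17) gives $\frac u{128}+\frac12\sum q(s)\le\Lambda$. Both terms are non-negative, which proves the lemma. ∎

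## Appendix B: Proof of Theorem 6

**The variant.** Keep one matrix and one capital for every triple $(i,k,S)$ with $S\subseteq[N]\setminus\{i\}$ and $|S|=d$. Its features are $(1,x_S,x_i)$. The triple is active in round $t$ if $a_i(t)=k$. Set $J=NK\binom{N-1}d+1$, and define $\Lambda$ and $\beta$ with this $J$. All weights equal $1$, because $C=0$.

The forecast minimizes (7) over $\mathcal X'$, with the sum taken over all active triples. Every active triple is updated by (3) and (8). The proofs of Lemmas 1–3 apply unchanged.

Let $\psi(t)=(1,\hat x(t))\in\mathbb R^{N+1}$. Regard $v_{i,k}(\theta)$ as a vector in $\mathbb R^{N+1}$, so that $\langle v_{i,k}(\theta),\psi(t)\rangle$ is the residual at the forecast. In (11), use the confidence set

$$\mathcal C'(t)\triangleq\Big\{\theta\in\Theta:\ \sum_{s\in\mathcal T_{i,k}(t)}\langle v_{i,k}(\theta),\psi(s)\rangle^2\le2\beta^2\ \text{ for all }(i,k)\Big\}.$$

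For each $(i,k)$, apply the proof of Lemma 4 to one triple whose set $S$ contains the true support. By (12), $\theta^*\in\mathcal C'(t)$ for all $t$ with probability at least $1-\delta$. On this event, (14) holds.

**The residuals.** Let $U_{i,k}(t)=I+\sum_{s\in\mathcal T_{i,k}(t)}\psi(s)\psi(s)^\top$. For $k=a_i(t)$, let $\tilde r_i(t)=\langle v_{i,k}(\tilde\theta(t)),\psi(t)\rangle$. We have

$$\|v_{i,k}(\tilde\theta(t))\|_{U_{i,k}(t)}^2\le4+2\beta^2\le3\beta^2\qquad\text{and}\qquad\tilde r_i(t)^2\le8\le3\beta^2.$$

Hence $\tilde r_i(t)^2\le3\beta^2\min\{1,\|\psi(t)\|_{U_{i,k}(t)^{-1}}^2\}$.

We use the elliptical potential lemma [21, Lemma 11] in the following form. For at most $T$ vectors $\psi_s\in\mathbb R^n$ with $\|\psi_s\|^2\le n$, and $U_s=I+\sum_{r<s}\psi_r\psi_r^\top$,

$$\sum_s\min\{1,\|\psi_s\|_{U_s^{-1}}^2\}\le2n\log(1+T).$$

Applying it to each mechanism with $n=N+1\le2N$ gives

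$$\sum_t\sum_i\tilde r_i(t)^2\le12\beta^2N^2K\log(1+T).$$

By (10), (14), the Cauchy–Schwarz inequality, and Lemma 2,

$$R(T)\le\Gamma\beta N\sqrt{12KT\log(1+T)}+6\Gamma\Lambda\sqrt{NT}.$$

For $\delta=1/(2T)$ we have $\Lambda=O(d\log(NKT))$. Since $d\le N$, both terms are $\tilde O(\Gamma N\sqrt{dKT})$. The failure event is handled as in Theorem 5. ∎

## Appendix C: Proof of Proposition 10

Let $\pi\in\{1,2\}^n$ be unknown, and let $\Delta=1/(18\sqrt T)$. The first node has intercept $\Delta$. It is followed by a chain of $n$ gates. Gate $j$ has weight $1$ on its predecessor under mechanism $\pi_j$, and weight $0$ under the other mechanism. An action is a choice $a\in\{1,2\}^n$ for the gates.

The chain is followed by $n$ layers of two nodes each, and then by the reward node. Both nodes of the first layer have weight $1$ on the last gate. Every later node has weights $(2^{-1/2},2^{-1/2})$ on the preceding layer. Thus the value is $2^{n/2}\Delta\le1/18$ if $a=\pi$, and $0$ otherwise.

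Let the observed nodes be independent variables on $\{\pm\frac12\}$, with the means prescribed by these equations. Then $X(t)\in\mathcal X$, and the noise terms defined by (1) are centered and dependent.

Fix an action $a$. The sum of the squared means of all nodes is at most

$$\Delta^2\big(1+\text{length of the common prefix of }a\text{ and }\pi\big)+3\cdot2^n\Delta^2\,\mathbb 1\{a=\pi\}.$$

Its average over a uniform $\pi$ is at most $5\Delta^2$.

Let $\mathbb P_0$ be the law of the interaction when all means are zero. By the chain rule and (15), the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pi)$ over $\pi$ is at most $40T\Delta^2$. By the inequalities of Pinsker and Jensen, the expected fraction of rounds with $a(t)=\pi$, averaged over $\pi$, is at most

$$2^{-n}+\sqrt{20T\Delta^2}\le\tfrac34.$$

The average regret is therefore at least $\frac14T\,2^{n/2}\Delta=2^{n/2}\sqrt T/72$. ∎
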